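# Random Logic Programs in the Linear Model: Beating the Well-Founded Semantics Is as Hard as Finding Answer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear model, a negative two-literal program on $n$ atoms contains each pure rule with probability $c_1/n$ and each contradiction rule with probability $c_2/n$. We prove an all-or-nothing theorem for all rational $c_1>e$ and $c_2\ge0$. Suppose that a sound polynomial-time procedure improves on the well-founded semantics with probability not tending to zero. It may do so by deriving linearly many further literals from consistent programs, or by refuting more programs than a search for unbroken odd cycles does. Then a randomized polynomial-time algorithm finds an answer set with probability not tending to zero. Consequently, if $c_1$ is large and Karp's conjectured barrier for independent sets holds in sparse random graphs, every correct solver needs superpolynomial time on all but an explicit fraction $O((1+c_2)e^{-c_1})$ of the programs, up to $o(1)$. That fraction is attained.

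## 1 Introduction

Random programs supply answer set programming with benchmarks, and with a setting in which to ask why nonmonotonic reasoning is difficult. Zhao and Lin (2003) located hard regions experimentally. Namasivayam and Truszczyński (2009) observed that rules of the form $a\leftarrow \mathit{not}\ b$ already produce instances that are hard for solvers.

Wang, Wen and Mu (2015) introduced the linear model for such programs. They proved that the expected number of answer sets converges to a constant, and left hardness as an open problem. Wen et al. (2016) treated a dense version. The linear model remains in use as a benchmark (Eiter et al. 2026).

The closest recent work is by Marcus et al. (2026), whose "inhibitory" Boolean network is the case $c_1=c_2$. They calculate two moments of the number of fixed points and explain the frozen phase of such networks through short cycles. These results describe the solutions, but do not say what an arbitrary efficient algorithm can prove about them.

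A solver faces three tasks: finding an answer set, deriving cautious consequences, and proving inconsistency. For random SAT, the hardness of refutation is usually taken as a hypothesis of its own (Feige 2002). We show that in the linear model the last two tasks are governed by the first.

The contributions are as follows.

1. For all rational $c_1>e$ and $c_2\ge0$, a sound polynomial-time improvement on the well-founded semantics and the odd-cycle test yields a polynomial-time algorithm that finds exact answer sets at the same density (Theorem 1). Both the improvement and the success probability are measured along infinitely many $n$. No complexity assumption is used, and the procedure may work in any way.
2. For large $c_1$, assuming a sparse version of Karp's conjecture, we determine the largest fraction of programs that can be solved in polynomial time (Theorem 2).

Several tools are borrowed:

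- The best efficient predictor follows Trevisan et al. (2009).
- Decorrelation by revealing a few values is the pinning idea of Montanari (2008), used in the cavity arguments of Coja-Oghlan et al. (2018).
- Conditioning on short cycles goes back to Robinson and Wormald (1994).
- The final local search is in the spirit of Sipser and Spielman (1996).

The central step is Proposition 3. It shows that a fixed point of belief propagation for this model is certain either about every atom or about no more atoms than the well-founded semantics.

Section 2 fixes notation. Section 3 states and proves the main theorem, and Section 4 applies it to solvers. Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2 Answer Sets and the Well-Founded Model

The atoms are $[n]=\{1,\dots,n\}$. A *negative two-literal program* $P$ is a set of rules $a\leftarrow \mathit{not}\ b$. A rule is *pure* if $a\ne b$, and a *contradiction rule* otherwise. We regard it as an arc $a\to b$, and call $b$ an *input* of $a$ and $a$ a *user* of $b$. Let $N(a)$ be the set of inputs of $a$, and put
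$$F(X)=\{a: N(a)\cap X=\emptyset\}.$$

A set $S$ is an answer set exactly when $K=[n]\setminus S$ satisfies $F(K)=K$ (Wang et al. 2015, Proposition 2). We call such a $K$ a *kernel*. The *value* $\sigma_a$ is $1$ if $a\in K$ and $0$ otherwise, so value $1$ means false. Thus a kernel is a solution of the *equations*
$$\sigma_a=\prod_{b\in N(a)}(1-\sigma_b),\qquad a\in[n].\tag{1}$$

For these programs the well-founded model (Van Gelder et al. 1991) is computed in rounds. An atom receives *mark* $1$ when all its inputs already have mark $0$. It receives mark $0$ when some input already has mark $1$. Every kernel agrees with the marks.

A *$j$-paradox* is a directed cycle of odd length at most $j$ whose atoms have, apart from their successors on the cycle, only inputs marked $0$ after $j$ rounds. By (1), a program with a $j$-paradox is inconsistent. The existence of a $j$-paradox for some $j$ can be checked in polynomial time once the marks are known.

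A *reasoner* is a polynomial-time algorithm that either rejects $P$ or outputs a set of literals. It is *sound* if it rejects only inconsistent programs and outputs only literals that hold in every answer set. It may be randomized, provided it is sound for every choice of coins.

## 3 Random Programs and the All-or-Nothing Theorem

**Definition 1** (Wang et al. 2015). Under the linear model $L(c_1,c_2)$, each pure rule is present with probability $c_1/n$ and each contradiction rule with probability $c_2/n$, independently.

Write $c=c_1$ and $p=c/n$, and assume $c>e$. Let $x$ solve $x=e^{-cx}$, and put $w=cx>1$. Define
$$t_0=0,\quad s_0=1,\quad t_{j+1}=e^{-cs_j},\quad s_{j+1}=e^{-ct_j}.$$
After $j$ rounds, the fractions of atoms marked $1$ and $0$ tend in probability to $t_j$ and $1-s_j$.

This is the recursion of Karp and Sipser (1981); see also Holroyd and Martin (2021). For $c>e$ we have $t_j\uparrow t$ and $s_j\downarrow s$, with $t<x<s$ and $ct<1$. Moreover, $(t,s)$ is the only solution of
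$$t'=e^{-cs'},\qquad s'=e^{-ct'},\qquad t'<s'.\tag{2}$$
For $c\le e$ both limits equal $x$, and only $o(n)$ atoms stay unmarked.

The numbers of cycles of length $\ell$ are asymptotically independent Poisson variables, with mean $c_2$ for $\ell=1$ and $c^\ell/\ell$ otherwise. Odd cycles of length $\ell\le j$ are $j$-paradoxes with limiting probability $t_{j+1}^{\ell}$, independently. Hence
$$\lim_{j\to\infty}\lim_{n\to\infty}\Pr(P\text{ has a $j$-paradox})
=p_{\rm odd}:=1-e^{(c_1-c_2)t}\sqrt{\frac{1-c_1t}{1+c_1t}}.\tag{3}$$

**Theorem 1.** *Let $c_1>e$ and $c_2\ge0$ be rational, and let $P$ be drawn from $L(c_1,c_2)$. Suppose that there are a sound reasoner and an $\varepsilon>0$ such that one of the following holds for infinitely many $n$.*

*(a) With probability at least $\varepsilon$, $P$ is consistent and the reasoner outputs at least $\varepsilon n$ literals outside the well-founded model.*

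*(b) The reasoner rejects $P$ with probability at least $p_{\rm odd}+\varepsilon$.*

*Then there are a $\gamma>0$ and a randomized polynomial-time algorithm that, for infinitely many $n$, outputs an answer set of $P$ with probability at least $\gamma$.*

For example, take $c_1=c_2=10$, one of the settings tested by Wang et al. Their expectation formula shows that more than $63\%$ of large programs are inconsistent, whereas $p_{\rm odd}<0.00046$. So a sound polynomial-time procedure that refutes even one large program in a thousand can be converted into a procedure that finds answer sets.

Here is the plan of the proof. We plant a kernel and consider the best polynomial-time predictor of its values. This predictor satisfies the belief propagation equations (Propositions 1 and 2). It therefore either knows almost all values, or is certain only where the marks are (Proposition 3). In the second case no sound reasoner can satisfy (a) or (b) (Proposition 4 and Lemma 2). In the first case, local search turns the prediction into an exact kernel (Lemma 3).

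All limits in $n$ are taken along subsequences of the infinite set in the hypothesis. "Whp" means with probability tending to one.

### 3.1 Planted programs

Let $\Pr_0$ be the law $L(c,c)$, under which the sets $N(a)$ are independent $p$-random subsets of $[n]$. The likelihood ratio of $L(c,c_2)$ to $\Pr_0$ depends only on the number of contradiction rules and has bounded second moment. Thus, for every event $\mathcal E$,
$$\Pr(\mathcal E)\le C\,\Pr\nolimits_0(\mathcal E)^{1/2}.\tag{4}$$

Let $Z$ count kernels. Theorem 1 of Wang et al. (2015) gives $E_0Z\to1/(1+w)$. The *planted law* is
$$\Pr\nolimits_*(P,K)=\Pr\nolimits_0(P)\,\mathbf 1\{F(K)=K\}/E_0Z .$$

The expected number of kernels of size $k$ is $\Pr(\mathrm{Bin}(n,(1-p)^k)=k)$. Hence $|K|=xn+O(n^{2/3})$ except with probability $e^{-\Omega(n^{1/3})}$. Given $K$, the sets $N(a)$ are independent $p$-random sets conditioned on (1).

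Put $\pi_1=x$ and $\pi_0=1-x$. A *random list* consists of $\mathrm{Po}(w)$ inputs of value $1$ and, independently, $\mathrm{Po}(c-w)$ inputs of value $0$. Under $\Pr_*$ the neighbourhood of a random atom has the following limit.

- Its value has law $\pi$.
- Its inputs form a random list conditioned on its equation.
- It has $\mathrm{Po}(c)$ users. The other inputs of each user form an independent random list, and the user's value is given by its equation.

Frequencies of bounded neighbourhoods concentrate, by the independence given $K$. The inputs explored from a random atom form a $\mathrm{Po}(c)$ tree, so the mark frequencies are again $t_j$ and $1-s_j$.

### 3.2 The best efficient predictor

Until Section 3.5 we work under $\Pr_*$. Let $m=\lceil\ln\ln\ln n\rceil$. Declare each atom *open* with probability $m/n$, independently, and *closed* otherwise. The instance $I$ records which atoms are open, together with $N(a)$ for the closed atoms only.

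An *example* is a random atom together with its value. The *data* consist of:

- $I$ and a random tape;
- $\lceil\ln n\rceil$ independent examples drawn uniformly from $[n]$;
- two infinite sequences of independent examples, drawn uniformly from the closed and from the open atoms.

A *statistic* is a polynomial-time algorithm with bounded rational output. It reads the data, using only a bounded number of items from the two sequences, and it takes a fixed number of atoms as arguments. Arguments are independent and uniform among the atoms of a prescribed type, open or closed.

A bounded function $g$ of the data and arguments is *feasible* if, for every $\eta>0$, some statistic $f$ has $\limsup_n E|g-f|\le\eta$. Continuous functions of finitely many feasible functions are feasible.

**Proposition 1.** *Along a subsequence there is a feasible $\mu(v)\in[0,1]$ with the following property. Put $\mu_1=\mu$ and $\mu_0=1-\mu$. For all arguments $\mathbf u=(u_1,\dots,u_k)$, all $\tau\in\{0,1\}^k$ and all feasible $g$,*
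$$E\big[g(\mathbf u)\,\mathbf 1\{\sigma_{\mathbf u}=\tau\}\big]
=E\Big[g(\mathbf u)\prod_i\mu_{\tau_i}(u_i)\Big]+o(1).\tag{5}$$

*Proof.* There are countably many statistics. Pass to a subsequence on which $E(\sigma_v-f(v))^2$ converges for every one-argument statistic $f$ and both types of $v$. Choose $f_j$ with values in $[0,1]$ whose limit is within $1/j$ of the infimum for both types.

The average of $f_i$ and $f_j$ is a statistic, so the parallelogram law gives $\limsup_nE(f_i-f_j)^2\le2/i+2/j$. Let $\mu=f_{j(n)}$, where $j(n)\to\infty$ so slowly that the $f_j$ approximate $\mu$ and $\mu$ reads $o(m)$ items of the sequences.

Let $g$ be a statistic with $|g|\le1$, and put $\tilde g=g(\mathbf u)\mathbf 1\{\sigma_{u_i}=\tau_i\text{ for }i\ge2\}$. Take $u_2,\dots,u_k$ from items that neither $f_j$ nor $g$ reads. This makes $\tilde g$ a one-argument statistic without changing its joint law with $\sigma_{u_1}$ and $f_j(u_1)$. Comparing $f_j$ with $f_j\pm\delta\tilde g$ gives
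$$2\delta\,\big|E[(\sigma_{u_1}-f_j(u_1))\tilde g]\big|\le\delta^2+1/j+o(1).$$
Letting $j\to\infty$ and then $\delta\to0$ shows that $E[(\sigma_{u_1}-\mu(u_1))\tilde g]\to0$. This extends to feasible $g$ by approximation. We may therefore replace the indicators in (5) one at a time, absorbing each new factor into $g$. ∎

Let $Q_n$ and $Q_n'$ be the empirical laws of $(\sigma_a,\mu(a))$ over the closed and the open atoms. Pass to a subsequence on which $(Q_n,Q'_n)$ converges in distribution to a random pair $(Q,Q')$.

Call a pair of laws on $\{0,1\}\times[0,1]$ *calibrated* if, under each, $\sigma$ has law $\pi$ and $E[\sigma\mid\mu]=\mu$. For such a pair define two finite nonnegative variables:

- $R_b$ has the law of $\mu_{1-b}/\mu_b$ under $Q$, given $\sigma=b$.
- $H_b$ has the law of $(\mu_{1-b}/\pi_{1-b})/(\mu_b/\pi_b)$ under $Q'$, given $\sigma=b$.

Thus $R_b=0$ means that the value $b$ is known with certainty. Give each input of a list an independent copy of $R_1$ or $R_0$, according to its value, and put
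$$\Pi=\prod_{\text{value }1}\frac{R_1}{1+R_1}\prod_{\text{value }0}\frac1{1+R_0}.$$
This is the predicted probability that all inputs are $0$.

A calibrated pair is a *fixed point* if
$$\begin{aligned}
R_1&\overset d=H_1(1-\Pi)/\Pi&&\text{(list conditioned to contain no 1)},\\
R_0&\overset d=H_0\Pi/(1-\Pi)&&\text{(list conditioned to contain a 1)},\\
H_1&\overset d=\textstyle\prod_{i\le\mathrm{Po}(c)}(1-\Pi_i+H_{0,i}\Pi_i),\\
H_0&\overset d=\textstyle\prod_{i\le\mathrm{Po}(c)}\Theta_i .
\end{aligned}\tag{6}$$
Here distinct lists and copies of $H$ are independent, and the lists in the last two lines are unconditioned. The factor $\Theta$ is $1/(1-\Pi+H_0\Pi)$ if its list contains a $1$, and $H_1/(\Pi+H_1(1-\Pi))$ otherwise.

**Proposition 2.** *Almost surely, $(Q,Q')$ is a fixed point.*

*Proof.* For a polynomial $\psi$, equation (5) with $k=2$ gives $E\big(\int(\sigma-\mu)\psi(\mu)\,dQ_n\big)^2\to0$, and likewise for $Q_n'$. This proves calibration.

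*Step 1: cutting a neighbourhood.* Let $v$ be a random atom of either type.

- If $v$ is closed, its *shape* consists of $v$ and its inputs. Put $U=\{v\}$.
- If $v$ is open, its shape consists of $v$, the set $U$ of its users, and their other inputs.

The size of the shape is tight. Whp the shape is a tree in which every atom other than $v$ is closed.

Fix an isomorphism type $\mathcal S$ of such trees. When it occurs, let $\mathbf u$ list its atoms by a random isomorphism, and let $I^-$ be $I$ with the atoms of $U$ opened. Define
$$W(\tau)=\prod_{a\in U}\frac{\mathbf 1\{\tau\text{ satisfies the equation of }a\}}{\pi_{\tau_a}}.$$
There is a constant $\kappa$ such that, uniformly over $|\Phi|\le1$,
$$E\big[\mathbf 1_{\mathcal S}\,\Phi(I^-,K,\mathbf u)\big]
=\kappa\,E\big[\chi\,W(\sigma_{\mathbf u})\,\Phi(I,K,\mathbf u)\big]+o(1).\tag{7}$$
On the right the atoms of $\mathbf u$ are independent, open in the positions $U\cup\{v\}$ and closed elsewhere. The factor $\chi$ is $1$ in the first case. In the second case it indicates that $v$ has no closed user.

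To prove (7), note that $(I^-,\mathbf u)$ determines $I$. For fixed typical $K$, the ratio of the probabilities of $I$ and $I^-$ is
$$(1+o(1))\,W(\sigma_{\mathbf u})\prod_{a\in U}\frac nm\,p^{|N(a)|}e^{-c}.$$
Whp there are $(1+o(1))m$ open atoms. The powers of $n$ and $m$ therefore cancel against the probabilities of drawing $\mathbf u$. The examples read by $\mu$ or by a statistic can be coupled to agree whp for $I$ and $I^-$, so $\Phi$ may also depend on them and on the tape.

*Step 2: the prediction is local.* Write $\mu^-$ for the predictor evaluated on $I^-$. Let $\tilde\mu$ be the probability of $\tau_v=1$ under the distribution proportional to
$$W(\tau)\prod_{u\in\mathbf u}\mu^-_{\tau_u}(u).$$
By (5) and (7), its normalizing constant is below $\delta$ with probability $O(\delta)+o(1)$. Hence $\mathbf 1_{\mathcal S}\tilde\mu$ is feasible.

A statistic of $(I,v)$ is, on $\mathcal S$, a statistic of $(I^-,\mathbf u)$. So (7) and (5) give $E[\mathbf 1_{\mathcal S}(\sigma_v-\tilde\mu)g]\to0$ for every statistic $g$, and then for every feasible $g$. By (5) the same holds with $\mu(v)$ in place of $\tilde\mu$. Taking $g=\mathbf 1_{\mathcal S}(\mu(v)-\tilde\mu)$ yields
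$$E\big[\mathbf 1_{\mathcal S}(\mu(v)-\tilde\mu)^2\big]\to0 .$$

Apply the same argument to an additional independent atom $u_0$ of either type. It gives $\mu(u_0)-\mu^-(u_0)\to0$ on $\mathcal S$. Thus cutting changes $(Q_n,Q_n')$ by $o(1)$.

Finally, suppose that an open atom $v$ has no closed user. Flipping its value preserves all closed equations. It changes the factors that the other open atoms contribute to the probability of $(I,K)$ by $1+O(m/n)$. So the conditional probability of $\sigma_v=1$, given $I$ and all other values, is $x+o(1)$. The examples that are read miss $v$ whp. Comparison with (5) shows that $\mu^-(v)=x+o(1)$ in the second case of Step 1.

*Step 3: the limit.* On the right of (7), given the data and $K$, the pairs $(\sigma_u,\mu(u))$ are independent with laws $Q_n$ or $Q_n'$. For open $v$, the event $\chi=1$ has conditional probability tending to $e^{-c}$ for either value of $v$.

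Apply (7) to $\Psi(Q_n,Q'_n)\psi(\sigma_v,\tilde\mu)$ for continuous $\Psi$ and $\psi$, and sum over shapes. Calibration ensures that the normalizing constant is almost surely positive wherever $W(\sigma_{\mathbf u})>0$, so we may pass to the limit. Since $\Psi$ is arbitrary, we obtain the following almost surely. The laws $Q$ and $Q'$ are those of $(\sigma_v,\tilde\mu)$ in the local description of Section 3.1, with independent predictions on the other atoms.

It remains to write out $\tilde\mu$. For closed $v$, the odds of value $1$ are $\Pi/(1-\Pi)$ times $(\mu^-_1(v)/\pi_1)/(\mu^-_0(v)/\pi_0)$. For open $v$, put $h_b=\mu_b^-(a)/\pi_b$ for a user $a$. This user contributes weight $h_0$ to $\tau_v=1$ and weight $h_1\Pi+h_0(1-\Pi)$ to $\tau_v=0$. These formulas give (6). ∎

### 3.3 There is no intermediate certainty

**Proposition 3.** *For every fixed point, $Q(\mu\in\{0,1\})$ equals either $1$ or $1-s+t$.*

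*Proof.* Put
$$\alpha=w\Pr(R_1>0),\quad\beta=(c-w)\Pr(R_0>0),\quad e^{-A}=\Pr(H_1>0),\quad e^{-B}=\Pr(H_0>0).$$
Reading off when the right sides of (6) vanish, and using $ce^{-w}=w$, gives
$$\begin{aligned}
\alpha&=we^{-A}(1-e^{-\beta}),&\beta&=we^{-B}(e^\alpha-1),\\
A&=we^{-\beta}(1-e^{-B}),&B&=w(1-e^{-A}).
\end{aligned}\tag{8}$$
In particular, $\alpha$ and $\beta$ vanish together, as do $A$ and $B$. Also $Q(\mu\in\{0,1\})=1-(\alpha+\beta)/c$.

If $\alpha=\beta=0$, this probability is $1$. If $\alpha,\beta>0$ and $A=B=0$, then $(x-\alpha/c,\ x+\beta/c)$ solves (2), and the probability is $1-s+t$.

Suppose now that all four numbers are positive. Equation (8) alone does not exclude this. We obtain a contradiction from the atoms that are almost, but not quite, certain. Let
$$\varphi_1(r)=w\Pr(0<R_1\le r),\qquad\varphi_0(r)=(c-w)\Pr(0<R_0\le r).$$
Define two measures on $(0,\infty)$, discarding any mass at zero and using an unconditioned list:
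$$\nu=c\,\mathrm{Law}(H_0\Pi),\qquad
\nu'=we^{-\beta}\,\mathrm{Law}(H_1)+Aw\,\mathrm{Law}(R_1).$$
We claim that there are measures $\nu_\delta\uparrow\nu$ and $\nu'_\delta\uparrow\nu'$ as $\delta\downarrow0$, supported on $[\delta,\infty)$, such that for $r\le\delta^2$
$$\varphi_0(r)\ge\int\varphi_1(r/\xi)\,\nu_\delta(d\xi),\qquad
\varphi_1(r)\ge\int\varphi_0(r/\xi)\,\nu'_\delta(d\xi).\tag{9}$$

For the first inequality, use the second line of (6) and single out an input of value $1$ with odds $R\in(0,\delta]$. If $\Pi$ is the product over the remaining inputs, then
$$R_0=\frac{H_0\Pi R}{1+R(1-\Pi)}\le H_0\Pi R .$$
Require that no other input has odds in $(0,\delta]$, and that $H_0\Pi\ge\delta$. The choices of the singled-out input are then disjoint events. Removing one point of a Poisson process leaves an independent copy of the process (the Mecke formula). Since $(c-w)/(1-e^{-w})=c$, we obtain the first inequality, with $\nu_\delta$ the part of $\nu$ on which the requirements hold.

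For the second inequality, substitute the third line of (6) into the first. Single out an input of value $0$ with odds $R\in(0,\delta]$, in one of two positions.

- It is the only input with positive odds in the atom's own list. This has intensity $e^{-\beta}d\varphi_0(R)$, and then $R_1=H_1R$.
- It lies in the list of a user with $H_0=0$ whose remaining inputs all have value $0$ and odds $0$. This has intensity $c(1-e^{-B})e^{-w-\beta}d\varphi_0(R)=A\,d\varphi_0(R)$. The user multiplies an independent copy of $R_1$ by $R/(1+R)\le R$.

Again require that no other input has odds in $(0,\delta]$, and that the multiplier of $R$ is at least $\delta$. This proves (9).

Arbitrarily many users of the second kind, each with $R$ positive and bounded, can occur together. Hence $\varphi_1(r)>0$ for all $r>0$.

Let $*$ denote multiplicative convolution. Iterating (9) for $r\le\delta^{2j+1}$ and using monotonicity gives
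$$\varphi_1(r)\ge\varphi_1(r)\cdot(\nu_\delta*\nu_\delta')^{*j}\big((0,1]\big).$$
Divide by $\varphi_1(r)$ and let $\delta\downarrow0$. Then $(\nu*\nu')^{*j}((0,1])\le1$. If $\Lambda$ and $\Lambda'$ are the total mass and the first moment of $\nu*\nu'$, Markov's inequality gives
$$\Lambda^j\le1+(\Lambda')^j\qquad\text{for every }j.$$

Calibration implies $wER_1=\beta$, $EH_1=e^{-B}$, $EH_0=e^{-A}$ and $E\Pi=x$. Also $\Pr(\Pi>0)=e^{\alpha-w}$. Therefore
$$\Lambda=we^{\alpha-B}\big(we^{-A-\beta}+A\alpha\big),\qquad
\Lambda'=we^{-A}\big(we^{-B-\beta}+A\beta\big).\tag{10}$$
Lemma 1 in the Appendix shows that $\Lambda>\max(1,\Lambda')$, a contradiction. ∎

### 3.4 Sound tests

A *nogood test* for $\tau\in\{0,1\}^k$ is a polynomial-time algorithm $T(P,\mathbf u)$ that accepts only if no kernel of $P$ takes the values $\tau$ on $\mathbf u$. Say that $\tau$ is *$j$-compatible* if it agrees with all marks on $\mathbf u$ after $j$ rounds.

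**Proposition 4.** *Suppose that $Q(\mu\in\{0,1\})=1-s+t$ almost surely. Then, for every nogood test and uniformly random $\mathbf u$,*
$$\lim_{j\to\infty}\limsup_n\Pr\nolimits_*(T\text{ accepts and }\tau\text{ is $j$-compatible})=0 .$$

*Proof.* For fixed $j$, the mark of a random atom can whp be computed from $I$. By (5), $\mu$ tends to the mark on marked atoms. These atoms have probability $1-s_j+t_j+o(1)$. The hypothesis therefore gives, for each $\eta>0$, numbers $j$ and $\delta>0$ with
$$\limsup_n\Pr\nolimits_*\big(v\text{ is unmarked after $j$ rounds},\ \mu(v)\notin[\delta,1-\delta]\big)\le\eta.\tag{11}$$

We next simulate $T$ without the rules of the open atoms. Complete $I$ in $M=\lceil\sqrt{\ln n}\rceil$ independent ways by giving the open atoms fresh $p$-random inputs. Fix independent coins of $T$ for each completion.

A completion has $K$ as a kernel with probability at least $(x/2)^{2m}$, provided $I$ and $K$ are typical. So whp some completion does. Jointly with $(I,K)$, the first such completion is distributed as $P$.

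Group the $\lceil\ln n\rceil$ examples into $k$-tuples. Discard a completion if $T$ accepts on it an example tuple whose values are $\tau$. Let $g(\mathbf u)$ indicate that $T$ accepts $\mathbf u$ on some surviving completion. This is a statistic. A completion having $K$ as a kernel is never discarded, so it suffices to prove the assertion with $g=1$ in place of acceptance.

Let $\epsilon_i$ be the fraction of all tuples that have values $\tau$ and are accepted on completion $i$. Then
$$\Pr\nolimits_*(g=1,\ \sigma_{\mathbf u}=\tau)\le\sum_{i\le M}E\big[\epsilon_i(1-\epsilon_i)^{\lfloor(\ln n)/k\rfloor}\big]=O(M/\ln n)\to0 .$$
By (5), $E[g\prod_i\mu_{\tau_i}(u_i)]\to0$. By (11), the probability that $\tau$ is $j$-compatible and this product of predictions is below $\delta^k$ is at most $k\eta+o(1)$. The proposition follows. ∎

### 3.5 Proof of the main theorem

The planted law gives no weight to inconsistent programs. To reach them we change a bounded number of rules.

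A *patch* $\Xi$ is a finite digraph whose *heads* either stand alone or form disjoint directed cycles. Each head may also have private extra inputs. Given distinct atoms $\mathbf u$ for its vertices, $P^{\Xi,\mathbf u}$ is obtained by replacing the inputs of the heads by those specified in $\Xi$.

Lemma 2 in the Appendix shows that $E_0Z^2=O(1)$. It also shows that for each $\eta>0$ there are finitely many patches and a constant $C$ such that, for all events $\mathcal E$,
$$\Pr\nolimits_0(\mathcal E)\le\eta+C\sum_\Xi\Pr\nolimits_*(P^{\Xi,\mathbf u}\in\mathcal E)+o(1),\tag{12}$$
where $\mathbf u$ is uniformly random.

*Proof of Theorem 1.* Suppose first that $Q(\mu\in\{0,1\})=1-s+t$ almost surely. We show that neither (a) nor (b) can hold.

If (a) holds, its event has probability bounded below under $\Pr_0$, by (4). It then has probability bounded below under $\Pr_*$, because $Z\ge1$ on that event. On a consistent program, the additional literals concern atoms that are never marked. For $b\in\{0,1\}$, accept an atom when the reasoner outputs the literal excluding value $b$. One of these two nogood tests contradicts Proposition 4.

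For (b), let $\mathcal E_j$ be the event that the program is rejected and has no $j$-paradox. Fix a patch $\Xi$, and take $j$ larger than its size.

The event $P^{\Xi,\mathbf u}\in\mathcal E_j$ does not depend on the old inputs of the heads. Given $K$, $\mathbf u$ and all other rules, those old inputs are independent. Whp at least $(x-t-o(1))n$ atoms of value $1$ and $(s-x-o(1))n$ atoms of value $0$ are unmarked after $j$ rounds and have no head within distance $j$. So, with conditional probability bounded below independently of $j$, every head has a single old input, which is such an atom. In that case no head is marked in $P$ after $j$ rounds.

Whp the extra inputs of the patch have the same $j$-round marks in $P$ and in $P^{\Xi,\mathbf u}$. Assign each extra input its mark if it has one, and value $1$ otherwise. On $\mathcal E_j$ this assignment extends to a solution $\tau$ of the equations of the patch:

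- A head standing alone takes the value given by its equation.
- On a cycle with an extra input of value $1$, the corresponding head takes value $0$, and the remaining values follow in turn.
- Any other cycle has only extra inputs marked $0$. It is even, since there is no $j$-paradox, and can be assigned alternating values.

This $\tau$ is $j$-compatible in $P$. For any solution $\tau$ of the patch equations, a kernel of $P$ with values $\tau$ on $\mathbf u$ is also a kernel of $P^{\Xi,\mathbf u}$. Hence "the reasoner rejects $P^{\Xi,\mathbf u}$" is a nogood test $T_\tau$ for $\tau$. We have shown that
$$\Pr\nolimits_*(P^{\Xi,\mathbf u}\in\mathcal E_j)\le C'\sum_\tau\Pr\nolimits_*(T_\tau\text{ accepts and }\tau\text{ is $j$-compatible})+o(1),$$
with $C'$ independent of $j$. Proposition 4, (12) and (4) give $\lim_j\limsup_n\Pr(\mathcal E_j)=0$. By (3), this contradicts (b).

By Propositions 2 and 3, the event $Q(\mu\in\{0,1\})=1$ therefore has some probability $\gamma_0>0$. On this event $\mu=\sigma$ under $Q$.

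Lemma 3 in the Appendix provides an $\eta>0$ such that, whp, any set within Hamming distance $\eta n$ of $K$ can be turned into a kernel in polynomial time. Choose a statistic $f$ that approximates $\mu$ well enough. For large $n$ in the subsequence, rounding $f$ gives such a set with probability at least $\gamma_0/2$.

Given only $P$, an algorithm can sample the open atoms and the example atoms. It then tries all $2^{\lceil\ln n\rceil+O(1)}$ assignments of values to the examples, and applies Lemma 3 to each rounded prediction. It finds a kernel with $\Pr_*$-probability at least $\gamma_0/3$. By Cauchy–Schwarz, its $\Pr_0$-probability of success is at least $(\gamma_0/3)^2(E_0Z)^2/E_0Z^2$, which is bounded below.

Finally, given $P$ from $L(c,c_2)$, replace its contradiction rules by fresh ones of probability $c/n$ and run this algorithm. Deleting contradiction rules preserves kernels. So the result is a kernel of $P$ whenever $P$ has no contradiction rule. This event is independent of the run and has probability $e^{-c_2}+o(1)$. ∎

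## 4 Consequences for Solvers

For large $d$, the random graph $G(n,d/n)$ has independent sets of density about $2\ln d/d$, and the greedy algorithm achieves about half of this. Karp (1976) asked, for dense graphs, whether the factor one half can be improved. The sparse barrier is proved for local algorithms (Gamarnik and Sudan 2017; Rahman and Virág 2017) and low-degree polynomials (Wein 2021). We use the following unproved version for general algorithms.

**Hypothesis $\mathrm K(d)$.** *Every randomized polynomial-time algorithm finds an independent set of size $\tfrac32\,n\ln d/d$ in $G(n,d/n)$ with probability $o(1)$.*

A *solver* is an algorithm that, whenever it halts, outputs an answer set or correctly reports that there is none.

**Theorem 2.** *There is a constant $c_0$ such that the following holds for rational $c_1\ge c_0$ and $c_2\ge0$, provided $\mathrm K(2c_1)$ is true. Let $P$ be drawn from $L(c_1,c_2)$.*

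1. *For every sound reasoner and every $\varepsilon>0$, the probability that $P$ is consistent and the reasoner outputs at least $\varepsilon n$ literals outside the well-founded model tends to $0$.*
2. *For every solver and every $C$, the probability of halting within $n^C$ steps is at most $p_{\rm odd}+o(1)$.*

*The bound in part 2 is attained, and $p_{\rm odd}=O((1+c_2)e^{-c_1})$.*

*Proof.* The undirected graph of the pure rules is $G(n,2p-p^2)$, whose total variation distance from $G(n,2c/n)$ is $o(1)$. Given this graph, we can sample the program. Orient each edge both ways with probability $p^2/(2p-p^2)$, and otherwise in one random direction. Then add the contradiction rules.

Every kernel is an independent set of the graph. By Section 3.1 and (4), whp every kernel has size $(x+o(1))n$. Since $x\sim\ln c/c$, we have $x>\tfrac32\ln(2c)/(2c)$ for large $c$. So under $\mathrm K(2c)$, every polynomial-time algorithm finds an answer set with probability $o(1)$.

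Theorem 1 now excludes (a) and (b), which proves part 1. A solver stopped after $n^C$ steps is both a search algorithm and a sound reasoner. It finds an answer set with probability $o(1)$ and rejects with probability at most $p_{\rm odd}+o(1)$. This proves part 2.

Checking for paradoxes attains the bound, by (3). The last estimate follows from (3) and $t\sim e^{-c}$. ∎

## 5 Conclusion

In the linear model with $c_1>e$, a sound polynomial-time method that gains a positive amount over the well-founded model and the odd-cycle test already yields a method for finding answer sets. For large $c_1$, under Karp's conjecture, this identifies the best possible polynomial-time performance.

Three questions remain. Theorem 1 gives only a success probability bounded below along infinitely many $n$, and it would be useful to amplify it. Theorem 2 does not cover small densities such as $c_1=5$, where we know no reduction from a standard problem to the search problem. Finally, Proposition 3 uses the form of equation (1), and we do not know whether it extends to programs with longer bodies.

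## Appendix

### A.1 An inequality

**Lemma 1.** *If $\alpha,\beta,A,B>0$ satisfy (8), then the quantities in (10) satisfy $\Lambda>1$ and $\Lambda>\Lambda'$.*

*Proof.* Put $y=1-e^{-\beta}$. Substituting $we^{-A}=\alpha/y$ and $we^{-B}=\beta/(e^\alpha-1)$ gives
$$\Lambda=\frac\alpha{1-e^{-\alpha}}\cdot\frac\beta y\,(1-y+Ay),\qquad
\frac{\Lambda-\Lambda'}{\alpha\beta}=\frac{1-A}{e^\beta-1}+\frac A{e^\alpha-1}.$$

The function $h(z)=z/(e^z-1)$ is strictly decreasing, and (8) implies
$$h(A)h(B)=w^2e^{-A-B-\beta}=h(\alpha)h(\beta),\qquad B/\alpha=(e^A-1)/y .$$
If $B<\alpha$, the first identity gives $A>\beta>y$, contradicting the second. Thus $B\ge\alpha$. The two identities now give $A\le\beta$ and $A\ge\ln(1+y)\ge y/2$.

Next, $B(1-e^{-B})=e^\beta A(1-e^{-A})$, so $B>A$. If $we^{-A}<1$, then $\alpha<y$ and $we^{-B}<1$. This would give $\beta<e^y-1\le-\ln(1-y)=\beta$. Hence $\alpha\ge y$, and
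$$\Lambda\ge\Big(1+\frac y2\Big)\Big(1+\frac y2+\frac{y^2}3\Big)\Big(1-y+\frac{y^2}2\Big)\ge1+\frac{y^4}4>1 .$$

It remains to show that $A\le1$. If $A>1$, then $\beta>1$ and $\beta/y>e/(e-1)$. On the other hand, convexity gives $e^\alpha-1\le y(\exp(we^{-A})-1)$. Therefore
$$\beta/y<we^{-w(1-2e^{-A})}\le we^{-w(1-2/e)}\le\frac1{e-2}<\frac e{e-1},$$
a contradiction. ∎

### A.2 From random to planted programs

For fixed $K$ and $D\subseteq[n]$, let
$$\Delta(D)=F(K\triangle D)\triangle K .$$
Then $K\triangle D$ is a kernel exactly when $\Delta(D)=D$. The *type* of a set $D$ is $(|D\cap K|,|D\setminus K|)$.

Under $\Pr_*(\cdot\mid K)$, atoms belong to $\Delta(D)$ independently, and the law of $\Delta(D)$ depends only on the type of $D$. For typical $K$ and a set $D$ of type $n(\xi,\zeta)$, the expected type of $\Delta(D)$ is $n\Gamma_n(\xi,\zeta)$. Here $\Gamma_n$ converges, with its derivatives, to
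$$\Gamma(\xi,\zeta)=\big(x(1-e^{-c\zeta}),\ xe^{-c\zeta}(e^{c\xi}-1)\big).$$
Near the origin the sum of the coordinates is $(w+o(1))(\xi+\zeta)$, and $w>1$. Chernoff's bound therefore gives $\lambda,\theta,\delta>0$ such that
$$\Pr\nolimits_*\big(|\Delta(D)|\le(1+\theta)|D|\ \big|\ K\big)\le e^{-\lambda|D|}\qquad(|D|\le\delta n).\tag{13}$$
We may decrease $\theta$ and $\delta$ without changing $\lambda$.

The next proof refines a second-moment calculation of the kind made by Marcus et al. (2026).

**Lemma 2.** *We have $E_0Z^2=O(1)$, and (12) holds.*

*Proof.* Let $J$ be the program with the inputs of $r$ uniformly random atoms erased, these atoms being recorded. The density of $J$ under $\Pr_*$ relative to $\Pr_0$ is $Y/E_0Z$, where $Y=E_0[Z\mid J]$.

Let $\mathcal G$ be the event that $J$ has no directed cycle of length at most $L$. Let $P'$ complete $J$ with fresh $p$-random inputs. Then
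$$E_0[Y^2\mathbf 1_{\mathcal G}]=E_0Z\cdot E_*[Z(P')\mathbf 1_{\mathcal G}].$$

*Counting second kernels.* Fix $K$ and the number of erased atoms in $K$, and compute $\Delta$ in $P'$. Its law is invariant under permutations preserving $K$. So the expected number of sets $D$ of type $(i,j)$ with $\Delta(D)=D$ equals the probability that $\Delta(D)$ has type $(i,j)$, for one such $D$. This is at most $1$. Atypical $K$ therefore contribute $o(1)$, and we may assume that $K$ is typical.

For small $D$, each erased atom lies in $\Delta(D)$ with probability at least $x/2$. As in (13), all types with $i+j\le\delta n$ contribute $O(e^{-\lambda' r})$ in total, for some $\lambda'>0$.

Subtracting the two coordinates of $\Gamma(\xi,\zeta)=(\xi,\zeta)$ gives $x(e^{c(\xi-\zeta)}-1)=\zeta-\xi$, which forces $\xi=\zeta$. Thus the only nonzero fixed point is $(\xi_*,\xi_*)$, where $\xi_*=x(1-e^{-c\xi_*})$. Put $w_*=we^{-c\xi_*}=w-c\xi_*$. Concavity gives $w_*<1$.

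By Hoeffding's inequality, types bounded away from both fixed points contribute $o(1)$. At the nonzero fixed point,
$$\Gamma'=\begin{pmatrix}0&w_*\\ w&w_*-w\end{pmatrix},\qquad\det(\mathrm{Id}-\Gamma')=(1+w)(1-w_*).$$
The two coordinates of the type of $\Delta$ are independent binomials, apart from $r$ summands. Their point probabilities obey the local limit theorem and a Gaussian upper bound of order $n^{-1/2}$. Summing over types near the fixed point thus gives a Gaussian Riemann sum, with limit
$$\frac1{(1+w)(1-w_*)}.$$
Taking $r=0$ and omitting $\mathcal G$ proves $E_0Z^2=O(1)$.

*Short cycles.* Condition on $q\in\{0,1,2\}$ specified kernels with the frequencies just found. Each atom has a vector of values in $\{0,1\}^q$. Let $\rho$ be the limiting law of these vectors. Let $\mathsf M$ be the transition matrix of $b\mapsto(1-b)z$, where $z\sim\rho$ and the operations are coordinatewise.

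An arc from an atom with vector $a$ to a given atom with vector $b$ has probability $p\,(\mathsf M(b,a)/\rho(a)+o(1))$. Different atoms have independent inputs. By the method of moments, the short-cycle counts are asymptotically independent Poisson variables with means $c^\ell\operatorname{tr}(\mathsf M^\ell)/\ell$.

On monomials in $b$, the matrix $\mathsf M$ is triangular. For $q=2$ its eigenvalues are $1,-x,-x$ and $x-\xi_*$. For $q=0,1,2$ the means are accordingly
$$\frac{c^\ell}\ell,\qquad\frac{c^\ell+(-w)^\ell}\ell,\qquad\frac{c^\ell+2(-w)^\ell+w_*^\ell}\ell .$$
Combining the estimates,
$$\limsup_n\frac{E_0[Y^2\mid\mathcal G]}{E_0[Y\mid\mathcal G]^2}
\le\frac1{1-w_*}\exp\Big(-\sum_{\ell\le L}\frac{w_*^\ell}\ell\Big)+C_Le^{-\lambda' r}.$$
Choose $L$, and then $r$, to bring the right side close to $1$. The laws of $J$ under $\Pr_0(\cdot\mid\mathcal G)$ and $\Pr_*(\cdot\mid\mathcal G)$ are then within $\eta/2$ in total variation. Whp, erasing does not affect whether a program has a short cycle.

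*Restoring the cycles.* Draw a program from $\Pr_0(\cdot\mid\mathcal G)$, and add each possible cycle of length $\ell\le L$ independently with probability $p^\ell$. Recall that $\Pr_0(\mathcal G)\to\exp(-\sum_{\ell\le L}c^\ell/\ell)$. Any program whose short cycles are disjoint and bounded in number is therefore produced with at least $1-o(1)$ times its $\Pr_0$-probability. So the resulting law is within $o(1)$ of $\Pr_0$.

Redrawing the inputs of boundedly many random atoms changes $\Pr_0(\cdot\mid\mathcal G)$ by $o(1)$. We may thus first redraw the inputs of the cycle atoms and of $r$ further atoms. The whole operation is then, whp, a random patch of tight size. Replacing the starting law by $\Pr_*(\cdot\mid\mathcal G)$ costs at most $\eta/2+o(1)$. Keep finitely many patches of total probability at least $1-\eta/2$. Since $\Pr_*(\mathcal G)$ is bounded below, (12) follows. ∎

### A.3 From approximate to exact answer sets

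**Lemma 3.** *There are an $\eta>0$ and a polynomial-time algorithm with the following property. Whp under $\Pr_*$, given $P$ and any $X$ with $|X\triangle K|\le\eta n$, the algorithm outputs a kernel.*

*Proof.* Let $V(X)=F(X)\triangle X$ be the set of atoms whose equations $X$ violates. Thus $V(K\triangle D)=\Delta(D)\triangle D$. The *scope* of an atom $v$ is $\{v\}\cup N(v)$. A set is *linked* if it is connected when atoms in a common scope are regarded as adjacent.

The algorithm repeatedly flips a linked set of size at most $C'\ln n$ that decreases $|V(X)|$.

Under $\Pr_*$, any $i$ given arcs are present with probability at most $(Cp)^i$, for typical $K$. First-moment bounds therefore give the following whp.

- All degrees are less than $\ln n$.
- There are polynomially many linked sets of size at most $C'\ln n$, since each lies in a subtree of at most twice its size.
- For fixed $\epsilon>0$ and small enough $\delta$, every set of $i\le3\delta n$ atoms spans at most $(1+\epsilon)i$ arcs.

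The algorithm thus runs in polynomial time, with a cutoff on exceptional inputs. The constants below are chosen in the order $\kappa,\theta,\epsilon,\delta,\eta',\eta$.

*Counting sets with few violations.* Let $j\le\delta n$ and $a+b\le\theta j$. The law of $\Delta(D)$ depends only on the type of $D$. By (13), the expected number of sets $D$ with $|D|=j$, $|D\setminus\Delta(D)|=a$ and $|\Delta(D)\setminus D|=b$ is at most
$$(j+1)\,e^{-\lambda j}\binom na\binom{2j}b.\tag{14}$$
Summing shows that, for some $\eta'>0$, whp
$$|V(K\triangle D)|>\eta'n\quad\text{whenever}\quad\delta n/2\le|D|\le\delta n.\tag{15}$$

*Large linked sets have many violations.* We claim that, for a large constant $C$, whp
$$|V(K\triangle D)|\ge\theta|D|\quad\text{for all linked $D$ with } C\ln n\le|D|\le\delta n.\tag{16}$$

Fix $D$ and condition on $\Delta=\Delta(D)$, with $j,a,b$ as in (14). Put $d_v=|N(v)\cap D|$. Let $y_v=d_v$ for $v\in D\setminus\Delta$, and $y_v=(d_v-1)^+$ otherwise. If $D$ is linked, then
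$$\sum_{v\in D}d_v+\sum_{v\notin D}(d_v-1)^+\ge j-1 .$$
Every $v\in\Delta$ has $d_v\ge1$, so this implies $\sum_vy_v\ge a-1$.

The $y_v$ are conditionally independent. Put $z=\kappa n/j\ge1$. For $v\in\Delta$, the variable $y_v$ is dominated by $\mathrm{Bin}(j,p)$. For $v\notin\Delta$, the set $N(v)$ is conditioned on an event of probability bounded below. It follows that $Ez^{y_v}\le e^{O(\kappa)}$ for $v\in D\cup\Delta$, and $Ez^{y_v}\le1+O(\kappa j/n)$ for all other $v$.

So $D$ is linked with conditional probability at most $z^{1-a}e^{O(\kappa j)}$. Multiplying by (14) gives at most
$$n(j+1)\,e^{-\lambda j+O(\kappa j)}\Big(\frac{ej}{\kappa a}\Big)^a\binom{2j}b ,$$
where the power is read as $1$ when $a=0$. For small $\kappa$, and then small $\theta$, this is at most $n(j+1)e^{-\lambda j/2}$. Summing over $a$, $b$ and $j\ge C\ln n$ proves (16).

*An improving move exists.* Suppose that $|X\triangle K|\le\delta n$ and $V(X)\ne\emptyset$. Different linked components of $X\triangle K$ meet different scopes. Choose a component $D$ that meets the scope of a violated equation, and put $j=|D|$. If $j\le C\ln n$, flipping $D$ is an improving move.

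Otherwise, (16) shows that at least $\theta j$ violated equations have scopes meeting $D$. Form the bipartite incidence graph between $D$ and the equations whose scopes contain at least two atoms of $D$. This graph is connected.

Fewer than $2j$ of these equations belong to atoms outside $D$, since otherwise some $3j$ atoms would span $4j$ arcs. The graph therefore has at most $4j$ vertices. The same sparsity bound shows that deleting at most $3\epsilon j+1$ edges leaves a spanning tree.

Repeatedly cut off a minimal rooted subtree with at least $4/\epsilon$ vertices. This deletes at most $\epsilon j$ more edges and partitions $D$ into linked pieces of size $O(\ln n/\epsilon)$. Take $C'\ge C$ large enough to allow these pieces as moves.

An equation that meets $D$ and has no deleted edge meets exactly one piece, and is satisfied after that piece is flipped. An equation with $i\ge1$ deleted edges meets at most $2i$ pieces. The changes in $|V(X)|$ caused by flipping the individual pieces therefore sum to at most
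$$-\theta j+3(4\epsilon j+1).$$
This is negative for $\epsilon<\theta/13$ and large $n$, so some piece gives an improving move.

*Termination.* For small $\eta<\delta/2$, whp every set of at most $\eta n$ atoms, together with its users, has at most $\eta'n$ members. Hence $|V(X)|\le\eta'n$ initially, and throughout the run. Each move changes $O(\ln n)$ atoms, so (15) keeps $|X\triangle K|$ below $\delta n/2$. An improving move is thus available until $V(X)=\emptyset$. ∎
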